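\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}[1]{{\mathbb E}\{#1\}}
\newcommand{\pr}[1]{{\mathbb P}\{#1\}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\tmix}{t_{\rm mix}}

\begin{document}

\title{A Short Proof of the Delay and Mixing-Time Bounds\\
for Fixed-Rate Random Access on Partite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouman, Borst and van Leeuwaarden proved lower bounds for delays and mixing
times in stable random-access networks with fixed activation rates. In their
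setting the interference graph is $K$-partite, every node lies in a
$K$-clique, and nodes in the same component have the same load. For complete
partite graphs the rates are arbitrary. For other graphs the load must be
high, the rates must be constant on each component, and the components must
be the only fully efficient activity states.

We give a short, self-contained proof of these bounds under the same
assumptions, with exponents and constants that are at least as good. The
proof rests on a count of packets in a fixed time window and a one-line
estimate of the stationary distribution. It bounds the queue of each
individual node.
\end{abstract}

\section{Introduction}

In a wireless network that runs Carrier-Sense Multiple-Access (CSMA), a node
transmits after a random back-off period, provided that its neighbors are
silent. With fixed activation rates, the set of active nodes has the
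product-form distribution found by Boorstyn {\em et al.}~\cite{BKMS}.
Suitable rates can support any traffic vector in the interior of the capacity
region, see Jiang \& Walrand~\cite{JW}. The resulting delays are harder to
control. Jiang {\em et al.}~\cite{JLNSW} obtained polynomial upper bounds
for bounded-degree graphs at low load, but at high load one group of nodes
can hold the medium for a very long time.

Bouman {\em et al.}~\cite{BBL} quantified this effect for partite
interference graphs. Their main theorem for fixed rates,
\cite[Theorem~7.5]{BBL}, bounds the mean queue length from below by a power
of $1/(1-\rho)$, where $\rho$ is the load and the exponent depends on the
graph. Their Theorem~6.2 is a version for complete partite graphs with
arbitrary rates, and their Theorems~6.3 and~7.6 are the corresponding bounds
for the mixing time. These four theorems are the subject of the present
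paper. We do not treat their separate result on queue-based rates
(Theorem~4.1), on which the four theorems do not depend. All numbers and
comparisons refer to the arXiv text of~\cite{BBL}.

Related work gives more detailed results for particular graphs with a common
activation rate. Zocca {\em et al.}~\cite{ZBL} analyzed transition and mixing
times on complete partite graphs. Zocca {\em et al.}~\cite{ZBLN} derived
delay and mixing-time bounds for toric grids, using a renewal argument and a
computation of the communication height.

Like the proof in~\cite{BBL}, ours exhibits a bottleneck between the dominant
activity states, in which one whole component is active. It is simpler for
two reasons.

First, the bottleneck is turned into a queue-length bound in~\cite{BBL}
through equilibrium return times to a set, and the weighted queue length must
have positive drift in {\em every} state of the trapping set. The set must
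therefore be tailored to the nodes and weights under consideration. We
instead count packets in a window of fixed length, and subtract the
{\em average} amount of service given inside the set. This needs no renewal
theory, weights or drift condition. One set then works for all nodes, and for
the mixing time as well.

Second, the bottleneck is estimated in \cite[Lemmas~7.2--7.4]{BBL} by first
showing that the weights of the dominant states are nearly proportional to
their loads. We use only that each of these weights is a term of the
normalization constant, so the comparison is not needed.

Several ingredients are not new, and we prove them again to keep the paper
self-contained. Lemma~\ref{rates}, the estimate~\eqref{rare} and the set used
in Section~\ref{complete} come from~\cite{BBL}. The
inequalities~\eqref{mixing} and~\eqref{stay} form the standard bottleneck
argument, see \cite[Theorem~7.3]{LPW} and \cite[Lemma~V.4]{ZBL}. For the
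torus, \cite{ZBLN} already bounds the service of a starved node by the time
spent in non-dominant states, and bounds the number of exits from a state by
its number of active nodes.

Section~\ref{model} specifies the model, and Section~\ref{prel} records what
stability implies. Section~\ref{fixed} contains the packet count. We apply it
to complete partite graphs in Section~\ref{complete} and prove the main
theorem in Section~\ref{exte}. Section~\ref{concl} concludes.

\section{Model description}
\label{model}

We work in the setting of \cite[Sections~6 and~7]{BBL}.

\paragraph{Interference graph and traffic.}
The nodes $V=\{1,\dots,N\}$ of the interference graph are partitioned into
$K\geq 2$ independent sets $V_1,\dots,V_K$, called components. Every node
lies in a clique of size~$K$, which then has one node in each component. Put
$M_k=|V_k|$ and $M=\max_k M_k$. Each node $i\in V_k$ receives its own Poisson
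stream of packets, of rate $\lambda_i=\hat\rho_k>0$. We write
$\rho=\sum_k\hat\rho_k$ and $\rmin=\min_k\hat\rho_k$.

\paragraph{Network dynamics.}
Let $\Omega\subseteq\{0,1\}^N$ consist of the incidence vectors of the
independent sets. Let $v^{(k)}$ be the incidence vector of~$V_k$, and $e_i$
that of~$\{i\}$. The activity state $U(t)\in\Omega$ and the queue lengths
$L(t)\in{\mathbb N}_0^N$ form an irreducible Markov process with three kinds
of transitions:
\begin{itemize}
\item at rate $\lambda_i$, a packet joins queue~$i$;
\item at rate $\nu_i>0$, node~$i$ activates, provided that $U+e_i\in\Omega$;
\item at rate~$1$, an active node~$i$ completes a transmission. It becomes
inactive, and one packet leaves queue~$i$ if that queue is non-empty.
\end{itemize}

\paragraph{Product-form distribution.}
The activity process $\{U(t)\}$ is itself Markov, and is independent of the
arrival streams. It satisfies detailed balance with respect to
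\[
\pi(u)=Z^{-1}\prod_{i=1}^N\nu_i^{u_i},
\qquad
Z=\sum_{u\in\Omega}\prod_{i=1}^N\nu_i^{u_i}\geq 1 .
\]
Put $\theta_i=\sum_u\pi(u)u_i$. Let $d(t)$ be the total variation distance
between the law of $U(t)$ and~$\pi$, maximized over the initial state. For
$\epsilon>0$, the mixing time is
$\tmix(\epsilon)=\inf\{t\geq0: d(t)\leq\epsilon\}$.

\paragraph{Stability.}
The system is stable if $\{(U(t),L(t))\}$ is positive recurrent.
Probabilities and expectations then refer to the stationary process. By
Little's law, the mean delay at node~$i$ is $\E{L_i}/\lambda_i$.

\section{Preliminary results}
\label{prel}

A stable system needs large activation rates at high load.

\begin{lemma}
\label{rates}
If the system is stable, then $\rho<1$, and every node~$i$ satisfies
$\theta_i>\lambda_i$ and $\nu_i>\rmin/(1-\rho)$.
\end{lemma}

\begin{proof}
Up- and down-crossings of $L_i$ balance, so
$\lambda_i\pr{L_i=n}=\pr{U_i=1,L_i=n+1}$ for $n\geq0$. Summing over~$n$ gives
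$\lambda_i=\theta_i-\pr{U_i=1,L_i=0}<\theta_i$.

Take a clique $\mathcal C$ of size~$K$ that contains~$i$. At most one of its
nodes is active, and $i$ can activate only when none is. By detailed balance,
\[
\rmin<\theta_i=\nu_i\,\pr{U+e_i\in\Omega}
\leq\nu_i\Big(1-\sum_{j\in\mathcal C}\theta_j\Big)<\nu_i(1-\rho).
\qedhere
\]
\end{proof}

\section{Fixed-rate strategies}
\label{fixed}

In this section we show that a bottleneck forces both long queues and slow
mixing. Let $S$ be a non-empty proper subset of~$\Omega$, with
complement~$S^c$. Let $Q(S)>0$ be the mean number of jumps from $S$ to $S^c$
per unit of time in stationarity. Say that a pair $(u,j)$, with $u\in\Omega$
and $u_j=1$, {\em crosses}~$S$ if exactly one of $u$ and $u-e_j$ lies in~$S$.
By detailed balance, jumps between these two states occur with frequency
$\pi(u)$ in each direction. Hence
\begin{equation}
\label{flow}
Q(S)=Q(S^c)=\sum_{(u,j)\text{ crosses }S}\pi(u).
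\end{equation}

\begin{proposition}
\label{generic}
Assume that the system is stable. For any node~$i$ such that
\[
a=\pi(S)-\frac{\pr{U\in S,\,U_i=1}}{\lambda_i}
\]
is positive, we have
\begin{equation}
\label{queue}
\E{L_i}\geq\frac{\lambda_i a^2}{2Q(S)} .
\end{equation}
In addition, whatever the value of~$a$,
\begin{equation}
\label{mixing}
\tmix(\epsilon)\geq\big(\pi(S^c)-\epsilon\big)\frac{\pi(S)}{Q(S)} .
\end{equation}
\end{proposition}

\begin{proof}
The mean number of exits from $S$ in an interval of length~$s$ is $sQ(S)$.
So for $0\leq s\leq t$,
\begin{equation}
\label{stay}
\pr{U\text{ stays in }S\text{ throughout }[t-s,t]}\geq\pi(S)-sQ(S).
\end{equation}

Fix $t>0$. Mark a packet that arrives at node~$i$ during $(0,t]$ if $U$ stays
in~$S$ from its arrival until time~$t$. The arrivals are independent of the
activity process, so by~\eqref{stay} the mean number of marked packets is at
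least $\lambda_i\int_0^t(\pi(S)-sQ(S))\,{\rm d}s$.

A marked packet is either counted in $L_i(t)$, or has left at a completion of
node~$i$ just before which $U$ was in~$S$. Such completions occur at rate~$1$
whenever $U\in S$ and $U_i=1$. Their mean number in $(0,t]$ is therefore
$t\,\pr{U\in S,U_i=1}$. Subtracting, we get
\[
\E{L_i}=\E{L_i(t)}\geq\lambda_i\big(at-\tfrac12Q(S)t^2\big),
\]
and $t=a/Q(S)$ gives~\eqref{queue}.

The law of $U(t)$ given $U(0)\in S$ is a mixture of laws with a fixed initial
state. Thus \eqref{stay} with $s=t$ yields
\[
d(t)\geq\pr{U(t)\in S\mid U(0)\in S}-\pi(S)
\geq\pi(S^c)-t\,\frac{Q(S)}{\pi(S)},
\]
which gives~\eqref{mixing}.
\end{proof}

Completions are jumps of the activity process, so conditioning on a long stay
in~$S$ would change their law. The proof avoids this difficulty, since it
uses only their unconditional mean.

\section{Complete partite graphs}
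\label{complete}

We first suppose that any two nodes in different components are adjacent. The
activation rates may differ from node to node.

\begin{theorem}
\label{thmcomplete}
Assume that the graph is complete $K$-partite and the system is stable. Then,
for every node~$i$,
\begin{align}
\E{L_i}&>\frac{\lambda_i\,\rmin^{M+1}}{2M}
\Big(\frac1{1-\rho}\Big)^{M-1},\label{c1}\\
\tmix(\epsilon)&>\big((K-1)\rmin-\epsilon\big)\frac{\rmin^{M-1}}{M}
\Big(\frac1{1-\rho}\Big)^{M-1}.\label{c2}
\end{align}
If moreover $M_k=M$ and $\hat\rho_k=\rho/K$ for all~$k$, then
\begin{equation}
\label{c3}
\E{L_i}>\frac{(K-1)^2\rho^{M+2}}{2MK^{M+1}(K-(K-1)\rho)}
\Big(\frac1{1-\rho}\Big)^{M-1}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $l$ with $M_l=M$, and let $S$ consist of the states in which some node
of $V_l$ is active. Different components are never active together, so
Lemma~\ref{rates} gives $\pi(S)>\rmin$ and $\pi(S^c)>(K-1)\rmin$. The pairs
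that cross~$S$ are $(e_j,j)$ with $j\in V_l$. By~\eqref{flow} and
Lemma~\ref{rates},
\[
Q(S)=\sum_{j\in V_l}\frac{\pi(v^{(l)})}{\prod_{n\in V_l\setminus\{j\}}\nu_n}
\leq M\pi(S)\Big(\frac{1-\rho}{\rmin}\Big)^{M-1}.
\]
Now \eqref{c2} follows from~\eqref{mixing}, unless its right-hand side is
negative, in which case it is trivial.

Node~$i$ is inactive throughout $S^c$ if $i\in V_l$, and throughout $S$
otherwise. Apply \eqref{queue} to that set. Then $a>\rmin$, and
$\pi(S)\leq1$ gives~\eqref{c1}.

In the symmetric case we may choose $l$ with $i\in V_l$. Substituting
$\lambda_i=\rmin=\rho/K$, $a=\pi(S^c)>(K-1)\rho/K$ and
$\pi(S)<1-(K-1)\rho/K$ gives~\eqref{c3}.
\end{proof}

Weighted sums of~\eqref{c1}, together with~\eqref{c3}, are
\cite[Theorem~6.2]{BBL}. The bound~\eqref{c2} implies
\cite[Theorem~6.3]{BBL}, which has $2\epsilon$ and $\rmin^M$ in place of
$\epsilon$ and $\rmin^{M-1}$.

\section{Extensions}
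\label{exte}

We now allow nodes from different components to be active together. Let
$\Omega^*=\{v^{(1)},\dots,v^{(K)}\}$ be the set of dominant states, and
measure the efficiency of a state by
\[
H(u)=\sum_{k=1}^K\frac1{M_k}\sum_{i\in V_k}u_i .
\]
Thus $H=1$ on~$\Omega^*$. The following condition is
\cite[Assumption~7.1]{BBL}.

\begin{assumption}
\label{assu}
The number $\zeta=1-\max_{u\in\Omega\setminus\Omega^*}H(u)$ is positive.
\end{assumption}

Call $S\subseteq\Omega$ a {\em cut} if both $S$ and $S^c$ contain a dominant
state. Define
\[
h(S)=\max\{H(u):(u,j)\text{ crosses }S\},
\qquad
h^*=\min_{S\text{ a cut}}h(S).
\]
The next theorem is our form of the main result. Corollary~\ref{original}
converts it to the form stated in~\cite{BBL}.

\begin{theorem}
\label{main}
Let Assumption~\ref{assu} hold, and let $\rho\geq1-\gamma\zeta\rmin^2$ with
$0<\gamma<1/2$. Assume that the system is stable and that $\nu_i=\hat\nu_k$
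for all $i\in V_k$ and all~$k$. Then, for every node~$i$,
\begin{align}
\E{L_i}&>\frac{\lambda_i(1-2\gamma)^2\rmin^{M+2}}{2^{N+1}}
\Big(\frac1{1-\rho}\Big)^{M(1-h^*)},\label{m1}\\
\tmix(\epsilon)&>\big((1-\gamma)\rmin-\epsilon\big)
\frac{(1-\gamma)\rmin^{M+1}}{2^N}
\Big(\frac1{1-\rho}\Big)^{M(1-h^*)}.\label{m2}
\end{align}
\end{theorem}

\begin{proof}
Fix a cut $S$ with $h(S)=h^*$. We show that $Q(S)$ is small while $\pi(S)$
and $\pi(S^c)$ are not, and then apply Proposition~\ref{generic}.

Each $\hat\nu_k^{M_k}$ is a term of~$Z$, so $\hat\nu_k\leq Z^{1/M_k}$.
Inserting this in the product form gives
\begin{equation}
\label{key}
\pi(u)\leq Z^{H(u)-1},\qquad u\in\Omega .
\end{equation}
If $(u,j)$ crosses~$S$, then $H(u)\leq h^*$, so $u$ has at most $Mh^*$ active
nodes. The sum~\eqref{flow} therefore has at most $2^NMh^*$ terms. Also
$Z>(\rmin/(1-\rho))^M$, by Lemma~\ref{rates} applied to a largest component.
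Since $h^*\leq1$,
\begin{equation}
\label{small}
Q(S)\leq2^NMh^*Z^{h^*-1}
\leq2^NMh^*\Big(\frac{1-\rho}{\rmin}\Big)^{M(1-h^*)}
\leq\frac{2^N}{\rmin^M}(1-\rho)^{M(1-h^*)} .
\end{equation}
The last step uses $x\rmin^x\leq x2^{-x}\leq1$ with $x=Mh^*$.

Next, $\theta_j>\lambda_j$ for all~$j$ implies $\E{H(U)}>\rho$. Markov's
inequality for $1-H(U)\geq0$ gives
\begin{equation}
\label{rare}
\pi(\Omega\setminus\Omega^*)<\frac{1-\rho}{\zeta}\leq\gamma\rmin^2 .
\end{equation}
For $j\in V_l$ we have
$\rmin<\theta_j\leq\pi(v^{(l)})+\pi(\Omega\setminus\Omega^*)$. So every
dominant state has probability greater than $(1-\gamma)\rmin$, and hence so
do $S$ and~$S^c$. With \eqref{mixing} and~\eqref{small} this
proves~\eqref{m2}, the case of a negative right-hand side being trivial.

Finally, let $i\in V_k$. Exchanging $S$ and $S^c$ if necessary, we may assume
that $v^{(k)}\notin S$. Then node~$i$ is active in no dominant state of~$S$,
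so by~\eqref{rare},
\[
a>(1-\gamma)\rmin-\frac{\gamma\rmin^2}{\lambda_i}\geq(1-2\gamma)\rmin>0 .
\]
With \eqref{queue} and~\eqref{small} this proves~\eqref{m1}.
\end{proof}

It remains to compare $h^*$ with the exponent in~\cite{BBL}, whose definition
we recall. Fix $\A\subseteq V_k$ and weights $w\in{\mathbb R}_+^N$ that do
not all vanish on~$\A$ (otherwise $\delta(\A)$ below is undefined). Put
\[
\Delta=\Big\{u\in\Omega:\sum_{i\in\A}w_iu_i\geq\sum_{i\in\A}w_i\lambda_i\Big\},
\qquad
\delta(\A)=\sum_{i\in\A}w_i\lambda_i
-\max_{u\in\Omega\setminus\Delta}\sum_{i\in\A}w_iu_i .
\]
For $u\neq v$, let $b(u,v)$ be the maximum, over all paths of the activity
process from $u$ to~$v$, of the least value of $H$ on the path. Let
$b(u,u)=\infty$. Paths can be reversed, so $b$ is symmetric. Set
\[
B_l=\{v^{(l)}\},\quad m_l=\max_{u\in\Delta}b(v^{(l)},u)\quad(l\neq k),
\qquad
B_k=\Delta,\quad m_k=\max_{l\neq k}m_l,
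\]
and, for $l=1,\dots,K$,
\[
S_l=\{v\in\Omega: b(u,v)>m_l\text{ for some }u\in B_l\}.
\]
Let $\partial S_l$ consist of the states of $S_l$ that have a transition
to~$S_l^c$. Then
\[
H^*(\A)=\min_l\max_{u\in\partial S_l}H(u),
\]
and $H^*_{\min}$ is the minimum of $H^*(\A)$ over all such $k$ and~$\A$.

\begin{corollary}[Theorems 7.5 and 7.6 of \cite{BBL}]
\label{original}
Let Assumption~\ref{assu} hold, and let $\rho\geq1-\gamma\zeta\rmin^2$ with
$\gamma>0$. Assume that the system is stable and that the activation rates
are constant on each component. Then
\begin{equation}
\label{o1}
\sum_{i\in\A}w_i\E{L_i}>\frac{\delta(\A)(1-4\gamma)\rmin^{M+3}}{2^{N+1}}
\Big(\frac1{1-\rho}\Big)^{M(1-H^*(\A))}.
\end{equation}
If at least one of $(1-\gamma)\rmin-2\epsilon$ and $1-4\gamma$ is positive,
then also
\begin{equation}
\label{o2}
\tmix(\epsilon)>\big((1-\gamma)\rmin-2\epsilon\big)
\frac{(1-4\gamma)\rmin^{M+2}}{2^N}
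\Big(\frac1{1-\rho}\Big)^{M(1-H^*_{\min})}.
\end{equation}
\end{corollary}

The sign condition for~\eqref{o2} is implicit in~\cite{BBL}. Without it, two
negative factors would send the right-hand side to infinity as
$\gamma\to\infty$.

\begin{proof}
We claim that $h^*\leq H^*(\A)$. Note that $v^{(k)}\in\Delta$ and
$v^{(l)}\notin\Delta$ for $l\neq k$. So for every~$l$ the number $m_l$ is
finite and $v^{(l)}\in B_l\subseteq S_l$. For $l\neq k$ and $u\in\Delta$ we
have $b(v^{(l)},u)\leq m_l\leq m_k$, whence $v^{(k)}\notin S_l$ and
$v^{(l)}\notin S_k$. Thus $S_1,\dots,S_K$ are cuts.

Each $B_l$ is closed under activations: this is clear for~$\Delta$, and a
dominant state admits no activation because $H\leq1$. Appending an activation
to a path does not lower the least value of $H$ on it, so $S_l$ is closed
under activations too. Every pair $(u,j)$ that crosses $S_l$ therefore has
$u\in\partial S_l$. This gives
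$h^*\leq h(S_l)\leq\max_{u\in\partial S_l}H(u)$ for all~$l$, and proves the
claim. In particular $h^*\leq H^*_{\min}$.

Both bounds are trivial when their right-hand side is negative. Otherwise all
their factors are non-negative, so $\gamma\leq1/4$ and Theorem~\ref{main}
applies. Sum \eqref{m1} over $i\in\A$ with weights~$w_i$. Since
$0<\delta(\A)\leq\sum_{i\in\A}w_i\lambda_i$, $1-4\gamma\leq(1-2\gamma)^2$ and
$\rmin\leq1$, we obtain~\eqref{o1}. Likewise, \eqref{m2} implies \eqref{o2}
factor by factor.
\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{main}, the exponent can be improved at
the cost of different constants. Put $p=(1-\gamma)\rmin$. The proof shows
that $\hat\nu_k^{M_k}=Z\pi(v^{(k)})>pZ$ for all~$k$. A state $u$ with
$H(u)=1-\zeta$ thus has $\pi(u)\geq Z^{-1}(pZ)^{1-\zeta}\geq pZ^{-\zeta}$,
and \eqref{rare} gives $Z>(p\zeta/(1-\rho))^{1/\zeta}$. Using this after the
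first inequality in~\eqref{small} replaces the exponent $M(1-h^*)$ by
$(1-h^*)/\zeta$. We always have $1/\zeta\geq M$, since removing one node from
a largest component leaves a state with $H=1-1/M$. For the complete bipartite
graph $K_{2,3}$ with one edge deleted, $1/\zeta=6$ whereas $M=3$.
\end{remark}

\section{Conclusions}
\label{concl}

The fixed-rate bounds of~\cite{BBL} for delays and for mixing times both
follow from the exit estimate~\eqref{stay}, applied to one cut. Because
Proposition~\ref{generic} tolerates occasional service inside the cut, the
cut need not depend on the node. Because of~\eqref{key}, the flow across it
can be bounded without comparing the components with one another.

As in~\cite{BBL}, graphs that are not complete partite require activation
rates that are constant on each component. We use this only in~\eqref{key}
and in the bounds on~$Z$. Evaluating $h^*$ for a given graph remains a
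separate combinatorial problem, of the kind solved for toric grids
in~\cite{ZBLN}.

\end{document}
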